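# Success Thresholds of the Genie, XH and Simplified SBB Algorithms over Regular Graphs: A Transition at Girth of Order log log n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eftekhari, Banihashemi and Lambadaris computed success thresholds of verification-based recovery over random $(d_v,d_c)$-regular sensing graphs. We determine how far these thresholds can be raised by choosing the graph, with the same degrees and with girth tending to infinity. We treat the Genie algorithm ($3\le d_v<d_c$) and the XH and simplified SBB algorithms ($4\le d_v<d_c$). Success means that the expected fraction of unverified elements tends to zero.

We construct exactly regular graphs of girth at least $c\ln\ln n$, where $n$ is the signal length, that attain the potential threshold of spatial coupling without termination or shortening. No regular graphs of growing girth do better. For $(5,6)$ graphs, the Genie threshold rises from $0.551$ to $0.833$. Conversely, every sequence of regular graphs of girth at least $C\ln\ln n$ has exactly the threshold of random graphs. The constants $c$ and $C$ depend only on the degrees and the algorithm. We also show that, at any fixed density other than its threshold, density evolution stays accurate on every regular graph of large girth for a number of iterations exponential in the girth.

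## I. Introduction

In compressed sensing, a signal of length $n$ with $k$ non-zero elements is to be recovered from $m<n$ linear measurements. When the sensing matrix describes a sparse bipartite graph, this can be done by *verification-based* (VB) algorithms [2]–[6]. They repeatedly identify some signal elements and subtract them from the measurements. Their performance is measured by the largest density $k/n$ they can handle, called the *success threshold*, or by the resulting oversampling ratio $m/k$.

Eftekhari, Banihashemi and Lambadaris [1] tabulated the thresholds of several VB algorithms over random regular graphs. Their analysis uses the scarcity of short cycles and the randomness of the graph, and its output depends only on the degrees $(d_v,d_c)$. They observe that even the Genie algorithm, which is told the support, stays well below the limit $d_v/d_c$. It is natural to ask whether regularity and the absence of short cycles force this loss. All regular graphs of large girth look alike locally, so no analysis of a bounded number of iterations can decide the question.

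We show that the answer depends on how the girth compares with $\ln\ln n$. Let $\alpha_{\rm DE}$ be the density evolution threshold tabulated in [1], and let $\alpha_{\rm pot}>\alpha_{\rm DE}$ be the potential threshold. For suitable constants, the best threshold is $\alpha_{\rm pot}$ among regular graphs of girth at least $c\ln\ln n$, and it is $\alpha_{\rm DE}$ among those of girth at least $C\ln\ln n$. For the Genie, these are also statements about belief propagation for regular LDPC codes on the erasure channel.

The results cover the Genie algorithm for $3\le d_v<d_c$, and the XH and simplified SBB algorithms of [1] for $4\le d_v<d_c$. The LM algorithm is not treated. Success means that a vanishing expected fraction of the signal remains unverified when the algorithm stops. We do not claim exact recovery of the whole signal on our graphs.

Section II reviews earlier work. Sections III and IV describe the algorithms and the two thresholds. The main results are in Section V, the construction in Section VI, and numerical values in Section VII. The longer proofs are in the appendices.

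## II. Background

### A. Regular Sensing Graphs

A $(d_v,d_c)$ graph is a finite bipartite graph with $n$ *variable nodes* of degree $d_v$ and $m=nd_v/d_c$ *check nodes* of degree $d_c$. They represent signal elements and measurements, respectively. We write $\mathcal M(\cdot)$ for the neighbors of a node or a set. The *girth* is the length of a shortest cycle, and it is always at least 6 here. We use the following result of Gallager [18, App. C].

**Fact 1.** There is $C_1=C_1(d_v,d_c)$ such that, for every large $g$, some $(d_v,d_c)$ graph has girth at least $g$ and at most $e^{C_1g}$ variable nodes.

### B. Density Evolution and Spatial Coupling

On a graph of girth $g$, density evolution [7] is exact for fewer than $g/4$ iterations. This proves success below $\alpha_{\rm DE}$, but it does not prove failure above it.

Spatial coupling raises the threshold to $\alpha_{\rm pot}$ [8]–[10]. It was applied to VB recovery in [11] and to hypergraph peeling in [12]. In these works a decoding wave starts at a boundary, where the graph is not regular. Tail-biting chains are regular, but their wave must be triggered, for example by revealing symbols [13]. Kasai [14] recently showed that shortening a bounded region suffices in multidimensional couplings. To our knowledge, no threshold above $\alpha_{\rm DE}$ had been established for exactly regular graphs of growing girth without such help.

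In our graphs, a rare fluctuation of the signal starts the wave. This mechanism is familiar from bootstrap percolation [15]. The new element is a regular, high-girth network that spreads one wave almost everywhere, although some of its components fail.

Our converse starts from Riordan's robust branching argument for the $k$-core [16], adapted in Lemma 3. That argument alone gives an exponent that is not controlled as the density approaches $\alpha_{\rm DE}$. We obtain a uniform exponent by a further counting argument, which borrows from [15] the device of passing to a cluster of intermediate size. Theorem 3 is a version of the Maxwell counting bound [17], included for completeness.

## III. Input Distribution and Recovery Algorithms

Each signal element is non-zero independently with probability $\alpha\in(0,1)$. Non-zero values are i.i.d. from a continuous distribution, and all edge weights are one. Let $\mathcal K=\mathcal K^{(0)}$ be the support and $\mathcal K^{(\ell)}$ its unverified part after $\ell$ parallel iterations. A check node is *private* to $v\in\mathcal K^{(\ell)}$ if $v$ is its only neighbor in $\mathcal K^{(\ell)}$.

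- **Genie** knows $\mathcal K$ and verifies each node that has a private check.
- **SBB**, in the simplified form of [1], verifies a non-zero node when two of its checks have equal values.
- **XH** does so when $\lceil d_v/2\rceil$ of its checks have equal values.

Almost surely, two checks have equal values only if they have the same neighbors in $\mathcal K^{(\ell)}$. Since there are no 4-cycles, the model of [1, Theorem 2] is therefore exact:
$$\mathcal K^{(\ell+1)}=\{v\in\mathcal K^{(\ell)}:\ v\text{ has fewer than }\beta\text{ private checks}\},\tag{1}$$
with $\beta=1$, $2$ and $\lceil d_v/2\rceil$, respectively. Throughout, we fix
$$d_v<d_c,\qquad 1\le\beta\le d_v-2.$$

Rule (1) is monotone in $\mathcal K$, and the final set $\mathcal K^{(\infty)}$ does not depend on the schedule. A zero element stays unverified only if it shares a check with $\mathcal K^{(\infty)}$. It therefore suffices to follow
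$$\alpha_G^{(\ell)}=E|\mathcal K^{(\ell)}|/n,\qquad 0\le\ell\le\infty,$$
which is non-decreasing in $\alpha$. The *success threshold* of a sequence of graphs $G$ with $n\to\infty$ is the supremum of those $\alpha$ for which $\alpha_G^{(\infty)}\to0$.

## IV. Asymptotic Analysis Framework

An *arc* $(v,c)$ is an edge directed from its variable node to its check node. Its *children* are the $D=(d_v-1)(d_c-1)$ arcs $(u,c')$ with $c'\in\mathcal M(v)\setminus\{c\}$ and $u\ne v$.

A set $\mathcal A$ of arcs *occupies $c$ for $v$* if it contains an arc $(u,c)$ with $u\ne v$. Let $\Phi(\mathcal A)$ consist of the arcs $(v,c)$ such that $v\in\mathcal K$ and $\mathcal A$ occupies at least $d_v-\beta$ checks of $\mathcal M(v)\setminus\{c\}$ for $v$. Let $\mathcal A_0$ be the set of arcs leaving $\mathcal K$, and put $\mathcal A_{\ell+1}=\Phi(\mathcal A_\ell)$. These sets decrease to a set $\mathcal A_\infty$.

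**Lemma 1.** A node $v$ belongs to $\mathcal K^{(\ell+1)}$ if and only if $v\in\mathcal K$ and $\mathcal A_\ell$ occupies at least $d_v-\beta+1$ of its checks for $v$.

*Proof.* For $\ell=0$ this is (1). Suppose it holds for $\ell-1$. Both conditions imply $v\in\mathcal K^{(\ell)}$, so assume this. Then all arcs leaving $v$ lie in $\mathcal A_\ell\subseteq\mathcal A_{\ell-1}$. If $u\ne v$ shares a check $c$ with $v$, then $\mathcal A_{\ell-1}$ occupies $c$ for $u$. Hence $u\in\mathcal K^{(\ell)}$ exactly when $(u,c)\in\mathcal A_\ell$. The occupied checks of $v$ are thus its non-private checks. ∎

Define
$$\rho(x)=1-(1-x)^{d_c-1},\qquad \lambda(y)=\Pr[\mathrm{Bin}(d_v-1,y)\ge d_v-\beta],$$
$$\Lambda(y)=\Pr[\mathrm{Bin}(d_v,y)\ge d_v-\beta+1],\qquad f(x)=\alpha\lambda(\rho(x)).$$
Write $f^\ell$ for the $\ell$-fold iterate of $f$. *Density evolution* is the sequence
$$\alpha^{(0)}=\alpha,\qquad \alpha^{(\ell+1)}=\alpha\Lambda(\rho(f^\ell(\alpha))),$$
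with limit $\alpha^{(\infty)}$. By Lemma 1, $\alpha_G^{(\ell)}=\alpha^{(\ell)}$ when the girth exceeds $4\ell$.

The potential function [9] is
$$U(x)=x\rho(x)-\int_0^x\rho-\alpha\int_0^{\rho(x)}\lambda,\qquad U'(x)=\rho'(x)\,(x-f(x)).$$
The two thresholds are
$$\alpha_{\rm DE}=\min_{0<x\le1}\frac{x}{\lambda(\rho(x))},\qquad
\alpha_{\rm pot}=\min_{0<x\le1}\frac{x\rho(x)-\int_0^x\rho}{\int_0^{\rho(x)}\lambda}.\tag{2}$$

Since $d_v-\beta\ge2$, we have $f(x)\le C_0x^2$ for some $C_0\ge1$. Both ratios in (2) thus tend to infinity at $0$, and the minima are attained. At $\alpha=\alpha_{\rm DE}$, the function $U$ is strictly increasing. This and the choice $x=1$ in (2) give
$$\alpha_{\rm DE}<\alpha_{\rm pot}\le d_v/(\beta d_c)<1.$$

**Fact 2.** If $\alpha<\alpha_{\rm DE}$, then $\alpha^{(\infty)}=0$. If $\alpha>\alpha_{\rm DE}$, then $f$ has exactly two positive fixed points $x_u<x^*$, with $f(x)>x$ exactly between them and $f'(x^*)<1$. In that case $\alpha^{(\infty)}=\alpha\Lambda(\rho(x^*))>0$.

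Indeed, $f'$ is proportional to $\rho(x)^{d_v-\beta-1}(1-x)^{\beta(d_c-1)-1}$. This function is strictly log-concave and vanishes at $0$ and $1$. So for $\alpha>\alpha_{\rm DE}$, the difference $f(x)-x$ decreases, increases to a positive maximum, and then decreases to $\alpha-1$.

## V. Main Results

The first theorem is proved in Section VI.

**Theorem 1.** There is $C_2=C_2(d_v,d_c)$ with the following property. Let $\alpha<\alpha_{\rm pot}$ and $\varepsilon>0$. For every sufficiently large $g$, there is a $(d_v,d_c)$ graph $G$ of girth at least $g$ such that
$$\ln n\le e^{C_2g}\qquad\text{and}\qquad \alpha_G^{(\ell)}\le\varepsilon\ \text{ for all }\ell\ge e^{C_2g}.$$

The second theorem, proved in Appendix B, shows that both exponentials are necessary when $\alpha>\alpha_{\rm DE}$ and $\varepsilon$ is small.

**Theorem 2.** Let $\alpha\ne\alpha_{\rm DE}$ and $\varepsilon>0$. For every sufficiently large $g$, every $(d_v,d_c)$ graph $G$ of girth at least $g$ satisfies
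$$|\alpha_G^{(\ell)}-\alpha^{(\ell)}|\le\varepsilon$$
for all $0\le\ell\le\infty$ with $\min\{\ell,\ln n\}\le\alpha^{-g/60}$.

The third shows that $\alpha_{\rm pot}$ cannot be exceeded.

**Theorem 3.** Let $\alpha>\alpha_{\rm pot}$. Along any sequence of $(d_v,d_c)$ graphs whose girth tends to infinity,
$$\liminf\alpha_G^{(\infty)}\ge-d_vU(x^*)/\beta>0.$$

*Proof.* By (2), $U$ takes a negative value. By Fact 2, its minimum is then at $x^*$.

Put $S(\mathcal T)=|\mathcal M(\mathcal T)|-\beta|\mathcal T|$. Each verified node removes at least $\beta$ private checks, so $S(\mathcal K^{(\ell)})$ is non-increasing in $\ell$. Hence
$$\beta|\mathcal K^{(\infty)}|\ge-S(\mathcal K^{(\infty)})\ge-S(\mathcal K^{(\ell)}).$$
For fixed $\ell$ and large girth, $E\,S(\mathcal K^{(\ell)})/n$ can be evaluated on the infinite tree. We compute its limit there as $\ell\to\infty$.

The arcs entering a check lie in $\mathcal A_\infty$ independently with probability $x^*$. By Lemma 1, the check has at least two neighbors in $\mathcal K^{(\infty)}$ exactly when at least two of these arcs lie in $\mathcal A_\infty$. A node of $\mathcal K$ has $B\sim\mathrm{Bin}(d_v,1-\rho(x^*))$ unoccupied checks. It stays unverified exactly when $B<\beta$, and then these checks are its private ones. The limit is therefore
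$$\frac{d_v}{d_c}\Pr[\mathrm{Bin}(d_c,x^*)\ge2]-\alpha E(\beta-B)_+=d_vU(x^*).$$
The last equality follows from
$$\frac{d}{dx}\Pr[\mathrm{Bin}(d_c,x)\ge2]=d_cx\rho'(x),\qquad
\frac{d}{dy}E\big(\beta-\mathrm{Bin}(d_v,1-y)\big)_+=d_v\lambda(y).\qquad∎$$

**Corollary 1.** Consider sequences of $(d_v,d_c)$ graphs whose girth tends to infinity.

1. Every such sequence has its success threshold in $[\alpha_{\rm DE},\alpha_{\rm pot}]$.
2. Some sequence with girth at least $(\ln\ln n)/C_2$ has threshold $\alpha_{\rm pot}$.
3. Every sequence with girth at least $61\ln\ln n/\ln(1/\alpha_{\rm DE})$ has threshold $\alpha_{\rm DE}$.

*Proof.* Part 1 follows from density evolution and Theorem 3. For part 2, apply Theorem 1 with $\alpha_i\uparrow\alpha_{\rm pot}$, $\varepsilon_i\to0$ and $g_i\to\infty$, and use monotonicity in $\alpha$. In part 3, every $\alpha$ slightly above $\alpha_{\rm DE}$ satisfies $\ln n\le\alpha^{-g/60}$, so Theorem 2 applies with $\ell=\infty$. ∎

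## VI. Construction of the Graphs

Before proving Theorem 1, we state a quantitative form of threshold saturation. For a window size $w$ and a sequence $(x_i)_{i\in\mathbb Z}$, put
$$u_j=\frac1w\sum_{a=0}^{w-1}x_{j-a},\qquad y_i(x)=\frac1w\sum_{a=0}^{w-1}\rho(u_{i+a}).$$
The one-sided coupled recursion is
$$x_i^{(t)}=0\quad(i\le0),\qquad x_i^{(0)}=\alpha,\quad x_i^{(t+1)}=\alpha\lambda\big(y_i(x^{(t)})\big)\quad(i\ge1).\tag{3}$$

**Lemma 2.** If $\alpha<\alpha_{\rm pot}$, there are $w$ and $\kappa>0$ such that $\max_{i\le w}x_i^{(t)}\le\exp(-e^{\kappa t})$ for all large $t$.

Appendix A proves this by the potential method of [9], [10].

*Proof of Theorem 1.* Fix $w$ from Lemma 2. Let $G_0$ be the graph of Fact 1, with $M\le e^{C_1g}$ variable nodes. Set
$$t=\lfloor g/4\rfloor-2,\quad \sigma=gw,\quad q=wMd_v,\quad L=(2q+3)\sigma,\quad J=gLM.$$
The graph $G$ is built in three steps.

1. **Rings.** Give each edge $vc$ of $G_0$ a shift $s(vc)\in\{0,\dots,w-1\}$, to be chosen below. A *ring* has a copy of each node of $G_0$ at each position $i=1,\dots,L$. It joins $(v,i)$ to $(c,i+s(vc)\bmod L)$. The ring covers $G_0$, so it is a $(d_v,d_c)$ graph of girth at least $g$.

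2. **Gates and taps.** *Gate 0* consists of the $q$ edges at the variable nodes in positions $1,\dots,w$. *Gate 1* is defined likewise from positions $L-w+1,\dots,L$. At each of the $2q$ positions $2\sigma,3\sigma,\dots,(2q+1)\sigma$, choose one edge whose variable node lies there, and call it a *tap*. Positions $\sigma,\dots,L-\sigma$ form the *interior*.

3. **Network.** Take one copy of the ring for each $(r,\xi)\in\mathbb Z_J\times\{0,1\}^{\mathbb Z_J}$. The *host* of gate $a$ of ring $(r,\xi)$ is the ring $(r-1,\xi')$, where $\xi'$ is $\xi$ with bit $r$ set to $a$. Each ring hosts two gates. Match their $2q$ edges with its $2q$ taps. Replace each gate edge $vc$ and its matched tap $v'c'$ by the edges $vc'$ and $v'c$.

***Degrees and girth.*** The replacements preserve all degrees. Position changes along a path alternate in sign and are less than $w$ in size. Hence, in a ring, each tap is at distance more than $g$ from the other taps and from the gates.

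A cycle of $G$ with no new edge lies in a ring. Now suppose a cycle uses a new edge. From the tap endpoint of that edge, it continues along old edges of the host until it meets a new edge again. This happens at the other end of the same tap, after at least $g-1$ edges, or at another tap or a gate. So $G$ has girth at least $g$.

***Good rings.*** Consider a ring before the replacements, and a variable node $v$ in it. The ball of radius $2t+2$ around $v$ is a tree that projects injectively to $G_0$. Its positions are within $\sigma/4$ of that of $v$.

Delete from $\mathcal K$ all nodes of the ball strictly to the left of $v$, and compute $\mathcal A_t$. Say that $v$ *passes from the left* if $\mathcal A_t$ occupies none of its checks for $v$. Define passing from the right symmetrically. The ring is *good* if every variable node passes from both sides. This event depends only on the signal in that ring.

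If the shifts are independent and uniform, the arc probabilities in the tree obey (3), with $v$ at position 1. By Lemma 2 and symmetry, the ring fails to be good with probability at most
$$\delta=2d_vd_cLM\exp(-e^{\kappa t}).$$
This tends to zero as $g\to\infty$, because $LM=e^{O(g)}$. Fix shifts for which the probability over the signal alone is at most $\delta$.

***Propagation.*** Call a variable node *settled* once it is outside the current set $\mathcal K^{(\ell)}$. We claim that if a ring is good and the interior of one of its two hosts is settled, then its own interior is settled at most $Lg$ iterations later.

Suppose this is the host of gate 0. We treat positions $i=w+1,\dots,L-\sigma$ in order. Let $v$ be at position $i$. Explore its ball in the original ring, stopping at variable nodes to the left of $i$. These stopping nodes have positions in $[i-w+1,i-1]$, and gate 1 is not reached.

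The replacements alter the explored tree in only two ways.

- A stopping node in positions $1,\dots,w$ is replaced by a tap variable of the host, which is settled. The other stopping nodes are settled by induction.
- At most one edge of the tree is a tap. It affects only one of the $d_v$ branches at $v$.

Apply Lemma 1 in $G$, starting from the current unverified set. Since $v$ passes from the left, monotonicity shows that at most one check is occupied for $v$ after $t$ steps. So all of position $i$ is settled within $t+1$ iterations. For gate 1, treat $i=L-w,\dots,\sigma$ in the same way. This proves the claim.

***Nucleation.*** Call a ring *$0$-active* if it contains no non-zero element. Call it *$(i+1)$-active* if it is good and one of its hosts is $i$-active. The interior of an $i$-active ring is settled after $iLg$ iterations.

The iterated hosts of any ring, up to depth $J-1$, form a binary tree of distinct rings. The probability $\pi_i$ of being $i$-active therefore satisfies
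$$\pi_0=(1-\alpha)^{LM},\qquad \pi_{i+1}\ge(1-\delta)(2\pi_i-\pi_i^2)\quad(i<J-1).$$
Take $g$ so large that $\delta\le1/10$. While $\pi_i\le1/3$, we have $\pi_{i+1}\ge\frac32\pi_i$, so this phase lasts $O(LM)=o(J)$ steps. Afterwards $\pi_i$ stays above $1/3$, and $1-\pi_{i+1}\le\delta+\frac23(1-\pi_i)$. Thus $\pi_{J-1}\to1$ as $g\to\infty$, and
$$\alpha_G^{(JLg)}\le1-\pi_{J-1}+2\sigma/L\to0.$$
Finally, $n=J2^JLM$. Both $\ln n$ and $JLg$ are $O(g^4w^4M^3)$, so $C_2=4C_1$ suffices for large $g$. ∎

## VII. Numerical Results

Table I compares the thresholds reported in [1] with $\alpha_{\rm pot}$, evaluated from (2). By Corollary 1, the second number in each cell is the best threshold over regular graphs of growing girth.

**Table I.** Threshold over random graphs [1] → best threshold at growing girth

| $(d_v,d_c)$ | Genie | SBB | XH |
|---|---|---|---|
| $(3,4)$ | 0.6474 → 0.746 | – | – |
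| $(5,6)$ | 0.5509 → 0.833 | 0.3271 → 0.395 | 0.1846 → 0.201 |
| $(5,7)$ | 0.4786 → 0.714 | 0.2783 → 0.335 | 0.1552 → 0.169 |
| $(5,8)$ | 0.4224 → 0.625 | 0.2421 → 0.291 | 0.1339 → 0.146 |
| $(7,8)$ | 0.4708 → 0.875 | 0.3057 → 0.433 | 0.1435 → 0.167 |

In the rows with $d_v\ge5$, the best Genie threshold agrees with the limit $d_v/d_c$ to three decimals. For $(7,8)$ graphs, the oversampling ratio $d_v/(\alpha d_c)$ falls from $1.86$ to $1.00$ for the Genie and from $2.86$ to $2.02$ for SBB. These gains are asymptotic. By Theorem 2, any regular graph of large girth that realizes them has size doubly exponential in its girth.

## References

[1] Y. Eftekhari, A. H. Banihashemi and I. Lambadaris, "An efficient approach toward the asymptotic analysis of node-based recovery algorithms in compressed sensing," arXiv:1001.2284.

[2] M. Luby and M. Mitzenmacher, "Verification-based decoding for packet-based low-density parity-check codes," *IEEE Trans. Inf. Theory*, 2005.

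[3] S. Sarvotham, D. Baron and R. Baraniuk, "Sudocodes: fast measurement and reconstruction of sparse signals," *Proc. ISIT*, 2006.

[4] W. Xu and B. Hassibi, "Efficient compressive sensing with deterministic guarantees using expander graphs," *Proc. ITW*, 2007.

[5] F. Zhang and H. D. Pfister, "Verification decoding of high-rate LDPC codes with applications in compressed sensing," arXiv:0903.2232.

[6] Y. Eftekhari, A. Heidarzadeh, A. H. Banihashemi and I. Lambadaris, "Density evolution analysis of node-based verification-based algorithms in compressive sensing," arXiv:1104.0224.

[7] T. Richardson and R. Urbanke, "The capacity of low-density parity-check codes under message-passing decoding," *IEEE Trans. Inf. Theory*, 2001.

[8] S. Kudekar, T. Richardson and R. Urbanke, "Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC," arXiv:1001.1826.

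[9] A. Yedla, Y.-Y. Jian, P. S. Nguyen and H. D. Pfister, "A simple proof of Maxwell saturation for coupled scalar recursions," *IEEE Trans. Inf. Theory*, 2014.

[10] S. Kudekar, T. Richardson and R. Urbanke, "Wave-like solutions of general one-dimensional spatially coupled systems," arXiv:1208.5273.

[11] S. Kudekar and H. D. Pfister, "The effect of spatial coupling on compressive sensing," arXiv:1010.6020.

[12] S. Walzer, "Peeling close to the orientability threshold: spatial coupling in hashing-based data structures," arXiv:2001.10500.

[13] S. Cammerer, V. Aref, L. Schmalen and S. ten Brink, "Triggering wave-like convergence of tail-biting spatially coupled LDPC codes," arXiv:1507.01970.

[14] K. Kasai, "Threshold saturation from a bounded region in multidimensional spatially coupled codes over the BEC," arXiv:2609.24568.

[15] M. Aizenman and J. L. Lebowitz, "Metastability effects in bootstrap percolation," *J. Phys. A*, 1988.

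[16] O. Riordan, "The $k$-core and branching processes," arXiv:math/0511093.

[17] C. Méasson, A. Montanari and R. Urbanke, "Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding," *IEEE Trans. Inf. Theory*, 2008.

[18] R. G. Gallager, *Low-Density Parity-Check Codes*, MIT Press, 1963.

## Appendix A: Proof of Lemma 2

The polynomial $f$ has finitely many positive fixed points, and $U>0$ at each of them. Choose $0<\eta\le1/(4C_0)$ and $w$ such that $U>2\eta+1/w$ at all these points.

***A.1. A recursion with a floor.*** Let $z_i^{(t)}=\eta$ for $i\le0$. For $i\ge1$, let $z_i^{(0)}=1$ and
$$z_i^{(t+1)}=\max\{\eta,\ \alpha\lambda(y_i(z^{(t)}))\}.$$
These values are non-increasing in $t$ and non-decreasing in $i$. They converge to a fixed profile $z$, whose limit as $i\to\infty$ satisfies $z_\infty=\max\{\eta,f(z_\infty)\}$.

Suppose $z_\infty>\eta$, so that $z_\infty$ is a positive fixed point of $f$. Form $u$ and $y$ from $z$. Exchanging the order of summation gives
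$$\sum_i(z_i-z_{i-1})y_i=\sum_j(u_j-u_{j-1})\rho(u_j).$$
Since $0\le u_j-u_{j-1}\le1/w$, the right side is at most $\int_0^{z_\infty}\rho+1/w$. Summing by parts and using $z_{i-1}\le\eta+\alpha\lambda(y_{i-1})$, we find that the left side is
$$z_\infty\rho(z_\infty)-\eta\rho(\eta)-\sum_iz_{i-1}(y_i-y_{i-1})\ \ge\ z_\infty\rho(z_\infty)-2\eta-\alpha\int_0^{\rho(z_\infty)}\lambda.$$
Thus $U(z_\infty)\le2\eta+1/w$, a contradiction. Hence $z\equiv\eta$.

Choose $T$ with $z_i^{(T-1)}\le2\eta$ for $i\le w$. Since $f(2\eta)\le4C_0\eta^2\le\eta$, we get $z_1^{(T)}=\eta$.

***A.2. Speed and decay.*** The values in (3) are non-increasing in $t$. Suppose $x_i^{(t)}\le\eta$ for all $i\le r$, where $r\ge0$. Induction on $s$ gives $x_{r+i}^{(t+s)}\le z_i^{(s)}$ for all $i$, so $x_{r+1}^{(t+T)}\le\eta$. It follows that $x_i^{(rT)}\le\eta$ for all $i\le r$.

After $s$ further steps, all values at positions $i\le r-sw$ are at most $f^s(\eta)\le e^{-2^s}$. Taking $r=(s+1)w$, we obtain
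$$\max_{i\le w}x_i^{(t)}\le e^{-2^s}\qquad\text{for }t\ge(s+1)wT+s.\qquad∎$$

## Appendix B: Proof of Theorem 2

It suffices to prove, in the stated range of $\ell$, that
$$\alpha_G^{(\ell)}\ge\alpha^{(\infty)}-\varepsilon/2.\tag{4}$$
Indeed, choose $\ell_0$ with $\alpha^{(\ell_0)}\le\alpha^{(\infty)}+\varepsilon/2$, and let $g>4\ell_0$. The two sequences agree up to $\ell_0$. By (4) and monotonicity, both stay within $\varepsilon/2$ of $\alpha^{(\infty)}$ afterwards.

For $\alpha<\alpha_{\rm DE}$, (4) is trivial. So let $\alpha>\alpha_{\rm DE}$. Fix $x\in(x_u,x^*)$ and an integer $b\ge2$ such that
$$\alpha\Lambda(\rho(x))\ge\alpha^{(\infty)}-\varepsilon/4,\qquad \alpha^{b/20}\le d_c^{-61}.$$

***B.1. Robust branching on the tree.*** Consider the infinite tree of descendants of an arc. A set $Y$ of arcs at depth $h$ *holds* the root if the root lies in $\Phi^h(Y)$. It holds the root *$s$-firmly* if it still does so after any deletion of fewer than $s$ members. These properties involve $\mathcal K$ only at depths less than $h$.

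Let $Y_h$ contain each arc at depth $h$ independently with probability $x$, independently of $\mathcal K$. Then $Y_h$ holds the root with probability $f^h(x)$. Put
$$\theta_h=\Pr[Y_h\text{ does not hold the root}\mid\mathcal K].$$

**Lemma 3 (after Riordan [16]).** There are positive integers $j,h_0,h_1$ such that:

(a) $Y_{h_1}$ holds the root $b$-firmly with probability at least $x$;

(b) $\Pr[\theta_{h_0+jt}\le e^{-2^t}]\ge x$ for every integer $t\ge0$.

*Proof.* By Russo's formula, the expected number of members of $Y_j$ whose deletion alone releases the root is $x(f^j)'(x)$. By Fact 2, $f^j(x)\to x^*>x$ and $(f^j)'(x)\to0$. So for some $j$, the set $Y_j$ holds the root 2-firmly with probability at least $x$. By monotonicity, the same is true for independent sets of any density at least $x$.

Suppose the root is held 2-firmly by depth-$j$ arcs that are themselves held $s$-firmly. Then it is held $2s$-firmly. Since the subtrees are independent, induction gives (a).

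For (b), let $E_h$ be the event that the set of all depth-$h$ arcs holds the root. Then
$$\Pr[E_h]=f^h(1)\ge x^*,\qquad E[\theta_h\mathbf 1_{E_h}]=f^h(1)-f^h(x)\to0.$$
Put $\eta_t=D^{-2j}e^{-2^t}$. Markov's inequality gives $h_0$ with $\Pr[\theta_{h_0}\le\eta_0]\ge x$.

Suppose $\Pr[\theta_h\le\eta_t]\ge x$. With probability at least $x$, the root is held 2-firmly by the depth-$j$ arcs whose own $\theta_h$ is at most $\eta_t$. Two of these must then be released for the root to be released. Given $\mathcal K$, they are released independently. Hence $\theta_{h+j}\le D^{2j}\eta_t^2=\eta_{t+1}$. ∎

***B.2. Robust and defective arcs in the graph.*** Put $h=h_0+jt$ and $H=h_1+h$. Fix $t$ so large that $H>2h_1$ and
$$d_vD^{h_1}e^{-2^t}\le d_c^{-61H},\qquad 8\alpha^{0.08H-h_1}\le\alpha^{H/20},\qquad 2d_c^{-2H}\le\frac{\varepsilon}{8d_vd_c}.\tag{5}$$
From now on $H$ is constant and $g$ is large. In particular, all balls of radius $10H$ in $G$ are trees. The distance between two arcs means the distance between their variable nodes, so depth $i$ corresponds to distance $2i$.

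We call an arc

- *reliable* if its $\theta_h$ is at most $e^{-2^t}$;
- *robust* if its reliable descendants at depth $h_1$ hold it $b$-firmly;
- *defective* if one of its reliable descendants at depth $h_1$ is not held by that descendant's own robust descendants at depth $h$.

Robustness involves only depths less than $H$. By Lemma 3, it has probability at least $x$. Given $\mathcal K$ at depths less than $H$, the arcs at depth $H$ are robust independently. So an arc is defective with probability at most $D^{h_1}e^{-2^t}$. This event involves only variable nodes at distance less than $4H$.

For an arc $e$, let $\tau(e)=\min\{i:e\notin\mathcal A_i\}$. Suppose $e$ is robust and not defective, and $\tau=\tau(e)$ is finite. Robust arcs lie in $\mathcal A_0$, so $\tau>H$. By firmness, at least $b$ reliable descendants at depth $h_1$ lie outside $\mathcal A_{\tau-h_1}$. Each is held by its robust descendants at depth $h$, but not by those among them that lie in $\mathcal A_{\tau-H}$. Descendants reached through a node outside $\mathcal K$ have no effect on holding.

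We can therefore choose $b$ robust descendants of $e$ at depth $H$, called its *causes*, with the following properties:

- each has $\tau$-value at most $\tau(e)-H$;
- their ancestors at depth $h_1$ are distinct;
- on the path to each, all variable nodes from depth $h_1$ onward lie in $\mathcal K$.

***B.3. Witnesses are unlikely.*** Let $P$ be a set of variable nodes at pairwise distances greater than $8H$. A *direction* at $z\in P$ consists of the first $H$ edges of a shortest path from $z$ to another member of $P$ within distance $10H$. Its *tail* is the set of its variable nodes at distance at least $2h_1$ from $z$. A tail has at least $H/2-h_1$ nodes.

**Lemma 4.** If $|P|\le\alpha^{-g/50}$, then at least half of the members of $P$ have at most $8\alpha^{-0.42H}$ directions.

*Proof.* Assign each node within distance $5H$ of $P$ to its nearest member, breaking ties by a fixed order. The resulting cells are disjoint trees of radius at most $5H$. Each contains the ball of radius $4H$ about its center.

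Contract the cells and keep the edges between them. This gives a multigraph $\Gamma$ on $P$. A cycle of length $i$ in $\Gamma$ gives a cycle of length at most $i(10H+1)$ in $G$. For large $g$, the girth of $\Gamma$ is thus at least $2r+1$, where $r=\lceil g/(21H)\rceil$.

A path defining a direction at $z$ stays in the union of the cells. The first edge by which it leaves the cell of $z$ determines the direction. So $z$ has at most $\deg_\Gamma(z)$ directions.

A graph of average degree $\bar d$ has a subgraph of minimum degree at least $\bar d/2$. Counting a ball of radius $r$ in that subgraph gives $\bar d\le2+2|P|^{1/r}$. At least half of the degrees in $\Gamma$ are at most
$$2\bar d\le8|P|^{21H/g}\le8\alpha^{-0.42H}.\qquad∎$$

For $z\in P$, let $F_z(P)$ be the event that some arc leaving $z$ is defective, or that $b$ directions at $z$ have pairwise disjoint tails contained in $\mathcal K$. Call $P$ a *witness* if all these events occur and $P$ is connected when members within distance $10H$ are joined.

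For fixed $P$, the events $F_z(P)$ involve disjoint balls, so they are independent. For each member supplied by Lemma 4, (5) gives
$$\Pr[F_z(P)]\le d_vD^{h_1}e^{-2^t}+\big(8\alpha^{-0.42H}\alpha^{H/2-h_1}\big)^b\le d_c^{-60H}.$$
A fixed set of size $s\le\alpha^{-g/50}$ is therefore a witness with probability at most $d_c^{-30Hs}$. By traversing a spanning tree, we see that at most $d_c^{20Hs}$ connected sets of size $s$ contain a given node. Hence
$$\Pr[\text{a given node lies in a witness of size }s]\le d_c^{-10Hs}\qquad(s\le\alpha^{-g/50}).\tag{6}$$

***B.4. Losing a robust arc produces a witness.*** Suppose a fixed arc $e$ is robust but lies outside $\mathcal A_\ell$. Let $\mathcal D$ be the smallest set that contains $e$ and the causes of each of its non-defective members. Each cause is $H$ levels deeper and has a $\tau$-value smaller by at least $H$. So the variable nodes of $\mathcal D$ lie in a deterministic set $\mathcal V_e$ with
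$$|\mathcal V_e|\le\min\{n,D^{\ell+1}\}.$$

Go through $\mathcal D$ in order of increasing $\tau$. Declare an arc a *center* if it is at distance greater than $8H$ from all earlier centers. Every arc of $\mathcal D$ is then within distance $8H$ of a center that is no later than itself.

Let $z$ be a non-defective center with causes $e_1,\dots,e_b$. For each $e_i$, choose such a center $z_i$, and draw an arrow from $z$ to $z_i$. The center $z_i$ is strictly earlier than $z$, and
$$\operatorname{dist}(e_i,z_i)\le8H<\operatorname{dist}(z,z_i)\le10H.$$
Suppose the paths from $z$ to $e_i$ and to $z_i$ share exactly their first $a$ edges. In the tree around $z$,
$$\operatorname{dist}(e_i,z_i)=2H+\operatorname{dist}(z,z_i)-2a,$$
so $a>H$. By the properties of causes, the directions from $z$ toward $z_1,\dots,z_b$ have pairwise disjoint tails contained in $\mathcal K$.

For any center $z$, let $P(z)$ consist of the variable nodes of the centers reachable from $z$ by arrows, including $z$ itself. We have just shown that $P(z)$ is a witness.

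Put $p=\lfloor\alpha^{-g/55}\rfloor$. If every $P(z)$ has size at most $p$, then some witness of size at most $p$ has a node within distance $8H$ of $e$. Otherwise, the earliest center with $|P(z)|>p$ satisfies $|P(z)|\le bp+1\le\alpha^{-g/50}$. By (6),
$$\Pr[e\text{ is robust and }e\notin\mathcal A_\ell]\le d_c^{8H}\sum_{s\ge1}d_c^{-10Hs}+|\mathcal V_e|\sum_{s>p}d_c^{-10Hs}\le2d_c^{-2H}+|\mathcal V_e|e^{-p}.$$
The hypothesis of the theorem gives $\ln|\mathcal V_e|=O(\alpha^{-g/60})=o(p)$. By (5), the probability is at most $\varepsilon/(4d_vd_c)$ for large $g$.

Finally, fix a variable node $v$. The arcs $(u,c)$ with $c\in\mathcal M(v)$ and $u\ne v$ are each robust with probability at least $x$. These events are independent of one another and of the event $v\in\mathcal K$. By Lemma 1 and a union bound,
$$\Pr[v\in\mathcal K^{(\ell)}]\ge\Pr[v\in\mathcal K^{(\ell+1)}]\ge\alpha\Lambda(\rho(x))-\varepsilon/4\ge\alpha^{(\infty)}-\varepsilon/2.$$
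This proves (4). ∎
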